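# Self-organized Acceleration Limits under Sampling and Delays: A Round-trip Drift Law and Drift-free Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-organizing platoon can find its tightest acceleration limits by a one-sided signum consensus law, which is exact in continuous time. We determine what this law does when it is sampled, with a common step size, on a connected undirected network with constant integer delays. For almost all vehicle limits it never settles: the estimates drift until no acceleration is admissible. The rate lies between one step per longest and one step per shortest round trip of a link. If all round trips last $T$ samples, every vehicle eventually steps exactly once every $T$ samples, on any such graph. The case of unit delays is the recent period-two theorem for parallel chip-firing. For unequal round trips we characterize the rate exactly, and for independent limits that are uniform modulo the step we give its distribution as an average over spanning trees. We also treat random packet losses, find the sharp dead zone that stops the drift, and give a drift-free design whose error is conservative and below one step.

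## I. Introduction

Vehicles in a platoon differ in how hard they can accelerate and brake, and a follower that saturates can lose the formation or collide. Liu et al. [1] address this by self-organization. The vehicles run the max-min consensus of Cortés [2] to find the tightest limits in the platoon, and each keeps its acceleration between its current estimates. The resulting *constrained group model* is updated online throughout the trip.

The convergence result behind this design is in continuous time, whereas the architecture of [1] computes its inputs at sampling instants and exchanges data by radio. We ask: *what becomes of the constrained group model when the consensus law is sampled and its messages are delayed?*

One might expect small oscillations, as in sampled sliding-mode control [3], or agreement up to a tolerance, as with ternary controllers [4]. However, this law is one-sided. An estimate that overshoots cannot come back, and its neighbors take the overshoot for a tighter limit. The protocol that copies the largest neighboring value [5] is known to drift under additive noise [6]. The drift studied here needs no noise.

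We show that the sampled law is a chip-firing game [7] in which chips take time to cross the links. With unit delays this is the parallel game of Bitar and Goles [8]. Levine [9] found a window of chip counts in which that game has period two on complete graphs. Ji, Li and Wang [10] conjectured such a window for all graphs, and Wang and Lannan [11] proved it in 2026. We are not aware of a corresponding result for unequal or asymmetric delays, or of a previous link to max-min consensus. For a connected undirected graph and a common step size, the contributions are:

a) For constant integer delays, we characterize the drift rate by spanning trees. For independent limits that are uniform modulo the step, this gives its exact distribution (Theorem 1).

b) For such delays and almost all limits, we bound the rate by the round-trip times alone, and the bounds coincide on trees (Theorem 2). If all round trips equal $T$, the platoon locks to period $T$, however each round trip is split between its two directions (Theorem 3). This contains the theorem of [11].

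c) For synchronous sampling with packet losses independent over time, and almost all limits, we bound the drift from below in terms of only the loss probability and the maximum degree (Theorem 4).

d) We find which dead zones stop the drift for all initial data. On a chain, they all allow an unsafe error quadratic in the platoon length (Theorem 5). Rounding the limits once avoids both defects (Proposition 3).

Sec. II sets up the sampled system, and Sec. III determines its drift. Sec. IV deals with failures and remedies. Sec. V gives examples, and Sec. VI concludes.

## II. Sampled system structure and solution concept

There are $M\ge2$ vehicles, with vehicle 1 leading. The communication graph is simple, undirected and connected, with $m$ links, diameter $D$ and Laplacian $L$. Put $g=m-M+1$. Vehicle $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. Sums over $j$ run over $\mathcal N_i$.

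### A. Sampled max-min consensus

Let $\operatorname{sgn}_+(s)$ be $1$ for $s>0$ and $0$ otherwise. The law in [1, Sec. IV-A], read with the sign and index conventions of [2], consists of two copies of

$$\dot x_i=\mu\operatorname{sgn}_+\Big(\sum_j(x_j-x_i)\Big),\tag{1}$$

with $\mu=1$. One copy has $x_i=\bar a_{min_i}$ and the other has $x_i=-\bar a_{max_i}$. Both start from the limits of vehicle $i$, whose acceleration is then confined to $[\bar a_{min_i},\bar a_{max_i}]$.

We study the sample-and-hold implementation with sampling time $dt$ and *step* $\delta=\mu\,dt$:

$$x_i(k)=x_i(k-1)+\delta\operatorname{sgn}_+\Big(\sum_j\big(x_j(k-\ell_{ij})-x_i(k-1)\big)-\epsilon_i\Big),\quad k\ge1,\tag{2}$$

where $x(k)=x(0)$ for $k\le0$. The dead zones $\epsilon_i\ge0$ are zero in the original law. The lags $\ell_{ij}$ are nonnegative integers, constant unless stated otherwise.

A zero lag means that $j$ updates before $i$ within the same period. Causality requires every directed cycle, including those of length two, to have positive total lag. We assume this and order the updates accordingly.

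The *round-trip time* of the link $e=\{i,j\}$ is

$$T_e=\ell_{ij}+\ell_{ji}\ge1,$$

with extreme values $T_{\min}$ and $T_{\max}$. Synchronous sampling without extra delay has $\ell_{ij}=1$ and $T_e=2$. Staggered clocks with instantaneous messages have $T_e=1$.

### B. Step counters

Let $z_i(k)=(x_i(k)-x_i(0))/\delta$ count the steps of vehicle $i$, and put

$$\sigma_i=-\frac{(Lx(0))_i+\epsilon_i}{\delta},\qquad b_i=\lceil\sigma_i\rceil,\qquad r=\sum_{i=1}^M b_i.$$

Since the counters are integers, vehicle $i$ steps at sample $k$ if and only if

$$b_i+\sum_j\big(z_j(k-\ell_{ij})-z_i(k-1)\big)\ge1.\tag{3}$$

We call the limits *generic* if $Lx(0)\notin\delta\mathbb Z^M$, which excludes a set of measure zero. For $\epsilon=0$ we have $r=\sum_i(b_i-\sigma_i)$, so the limits are generic exactly when

$$1\le r\le M-1.\tag{4}$$

**Remark 1** (*Chip-firing*). For unit lags, give vehicle $i$ the possibly negative number $b_i+d_i-1$ of chips. By (3), a vehicle holding at least $d_i$ chips sends one to each neighbor, which is the game of [8]. Condition (4) says that the total number of chips lies strictly between $2m-M$ and $2m$, the window of [10], [11]. Every configuration in this window comes from generic limits: take $\sigma_i=b_i-r/M$.

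We compare the counters with staircases of constant slope. The underlying monotonicity is the familiar no-passing property [9], [12].

**Proposition 1** (Comparison). *Let $\gamma\in[0,1]$, $\phi\in\mathbb R^M$ and $y_{ij}=\gamma\ell_{ij}+\phi_i-\phi_j$. If*

$$\sum_j\lceil y_{ij}\rceil\le b_i+d_i-1\tag{5}$$

*for all $i$, then $z_i(k)\ge\lfloor\gamma k+\phi_i-\max\phi\rfloor$. If*

$$\sum_j\lfloor y_{ij}\rfloor\ge b_i\tag{6}$$

*for all $i$, then $z_i(k)\le\gamma k+O(1)$.*

*Proof.* We may add any constant to $\phi$. The staircases $v_i(k)=\lfloor\gamma k+\phi_i\rfloor$ have increments $0$ or $1$ and satisfy

$$\lfloor y_{ij}\rfloor\le v_i(k)-v_j(k-\ell_{ij})\le\lceil y_{ij}\rceil.$$

Under (5), take $\max\phi=0$, so that $z\ge v$ for $k\le0$. At the first update with $z_i(k)<v_i(k)$, we must have $z_i(k)=z_i(k-1)=v_i(k)-1$. The left side of (3) is then at least $b_i+d_i-\sum_j\lceil y_{ij}\rceil\ge1$. So the vehicle steps, a contradiction.

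Under (6), take $\phi$ so large that $z\le v$ for $-\max\ell_{ij}\le k\le0$. At the first update with $z_i(k)>v_i(k)$, the vehicle steps from $z_i(k-1)=v_i(k)$. But the left side of (3) is at most $b_i-\sum_j\lfloor y_{ij}\rfloor\le0$, again a contradiction. ∎

### C. Problem formulation

*Drift Problem* (group behavior): Determine the long-run behavior of (2) from the graph, the lags and the vehicle limits.

*Resilience Problem 1* (communication failures): Decide whether the drift persists in long platoons when messages are lost.

*Resilience Problem 2* (acceleration limits): Make (2) stop, and determine the error in the resulting limits.

## III. Drift of the constrained group model

We first attach a spanning tree to each initial condition and each trial rate. The tree decides whether the drift is above or below that rate.

### A. Preliminaries on spanning trees

Let $\tilde L$ be $L$ without its first row and column. By the matrix-tree theorem, the number of spanning trees is $\kappa=\det\tilde L$. This is also the order of the group $\mathcal K=\mathbb Z^{M-1}/\tilde L\mathbb Z^{M-1}$.

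Root a spanning tree $\mathcal S$ at the leader, and let $\pi(i)$ be the parent of $i\ne1$. Define

$$H_1=0,\qquad H_i=H_{\pi(i)}+\ell_{i\pi(i)},\qquad w_{ij}=H_j+\ell_{ij}-H_i.$$

Thus $H_i$ is the time that a message from the leader takes to reach $i$ along the tree. To break ties, let $\nu_i$ count the neighbors $j<\pi(i)$ with $w_{ij}=0$, and set $\nu_1=0$. For irrational $\gamma\in(0,1)$, put

$$\beta_i(\mathcal S)=\sum_j\lfloor\gamma w_{ij}\rfloor-\nu_i,\qquad R_\gamma(\mathcal S)=\sum_{i=1}^M\beta_i(\mathcal S).\tag{7}$$

On each link, $w_{ij}+w_{ji}=T_e$. A tree link contributes exactly $\lfloor\gamma T_e\rfloor$ to $R_\gamma$. Each of the other $g$ links contributes this number or one less. Indeed, the two floors lose at most one, and they lose nothing when the link carries a tie. Hence

$$\sum_e\lfloor\gamma T_e\rfloor-g\le R_\gamma(\mathcal S)\le\sum_e\lfloor\gamma T_e\rfloor.\tag{8}$$

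**Proposition 2** (Tree coordinates). *For every irrational $\gamma\in(0,1)$, the map sending $\mathcal S$ to the class of $(\beta_i(\mathcal S))_{i\ne1}$ is a bijection from the spanning trees onto $\mathcal K$.*

*Proof.* Both sets have $\kappa$ elements, so it suffices to prove surjectivity. Given integers $(b_i)_{i\ne1}$, define

$$F_i(\phi)=\min\Big\{s\in\mathbb R:\ \sum_j\lfloor\gamma\ell_{ij}+s-\phi_j\rfloor\ge b_i\Big\}.$$

This function is nondecreasing and commutes with adding a constant to $\phi$, so it is continuous. Evaluating the sum at $s=F_i(\phi)$ and just to its left gives

$$\sum_j\lfloor\gamma\ell_{ij}+F_i-\phi_j\rfloor\ge b_i,\qquad\sum_j\lceil\gamma\ell_{ij}+F_i-\phi_j\rceil\le b_i+d_i-1.$$

In particular, $G_i(\phi)=\sum_j(F_i(\phi)-\phi_j)$ is bounded.

Fix $\phi_1=0$. The map $(\phi_i)_{i\ne1}\mapsto\tilde L^{-1}G(\phi)$ is continuous and bounded, so it has a fixed point by Brouwer's theorem. There $\phi_i=F_i(\phi)$, so (5) and (6) both hold for every $i\ne1$.

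Call a neighbor $j$ of $i$ *tight* if $y_{ij}\in\mathbb Z$. If $i\ne1$ has $t_i$ tight neighbors, then $\sum_j\lceil y_{ij}\rceil=\sum_j\lfloor y_{ij}\rfloor+d_i-t_i$. Therefore

$$0\le\sum_j\lfloor y_{ij}\rfloor-b_i\le t_i-1.$$

Let $\pi(i)$ be the tight neighbor preceded, in index order, by exactly $\sum_j\lfloor y_{ij}\rfloor-b_i$ tight neighbors of $i$. These pointers contain no cycle, because the $y_{ij}$ around a cycle sum to a positive integer multiple of $\gamma$. So they form a spanning tree $\mathcal S$ rooted at 1.

Put $n=\phi+\gamma H$. Then $n_1=0$ and $n_i-n_{\pi(i)}=y_{i\pi(i)}$, so $n$ is an integer vector. Since $y_{ij}=\gamma w_{ij}+n_i-n_j$, a neighbor is tight exactly when $w_{ij}=0$. The choice of $\pi(i)$ now gives

$$b_i=\beta_i(\mathcal S)+(Ln)_i\quad(i\ne1),\qquad n\in\mathbb Z^M,\ n_1=0,\tag{9}$$

which proves surjectivity. ∎

For unit lags and small $\gamma$, this is a form of the burning bijection of Majumdar and Dhar [13], from which the tie-breaking rule is borrowed.

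### B. Exact drift and the round-trip law

**Theorem 1.** *Consider (2) with any constant lags, dead zones and initial values. There is a rational $\rho\in[0,1]$ such that*

$$x_i(k)=x_i(0)+\rho\,\delta k+O(1)\quad\text{for all }i.$$

*For irrational $\gamma\in(0,1)$, let $\mathcal S$ be the tree that Proposition 2 assigns to $(b_i)_{i\ne1}$. Then*

$$\rho<\gamma\iff r\le R_\gamma(\mathcal S).\tag{10}$$

*Suppose moreover that $\epsilon=0$ and that the $x_i(0)$ are independent and uniform modulo $\delta$. Then*

$$\Pr(\rho<\gamma)=\frac1\kappa\sum_{\mathcal S}\Pr\big(U_2+\dots+U_M\le R_\gamma(\mathcal S)\big),\tag{11}$$

*where the sum is over all spanning trees and the $U_i$ are independent and uniform on $[0,1)$.*

*Proof.* Take $n$ as in (9). For $\gamma'$ near $\gamma$, use the rate $\gamma'$ and the vector $\phi=n-\gamma'H$ in Proposition 1, so that $y_{ij}=\gamma'w_{ij}+n_i-n_j$. Since $\gamma$ is irrational, the floors and ceilings of these numbers are the same as at $\gamma$.

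For $i\ne1$ we have $\sum_j\lfloor y_{ij}\rfloor=b_i+\nu_i$, and at least $\nu_i+1$ of the $y_{ij}$ are integers. So (5) and (6) hold at $i$. At the leader, summing (9) gives

$$\sum_j\lfloor y_{1j}\rfloor=b_1+R_\gamma(\mathcal S)-r.$$

Thus (6) holds at every vehicle if $r\le R_\gamma(\mathcal S)$, and (5) holds at every vehicle otherwise.

Let $\rho_-=\min_i\liminf z_i(k)/k$ and $\rho_+=\max_i\limsup z_i(k)/k$. By Proposition 1, $\rho_+<\gamma$ in the first case and $\rho_->\gamma$ in the second. The interval $[\rho_-,\rho_+]\subseteq[0,1]$ therefore contains no irrational number. It is a single rational point $\rho$, and (10) follows.

Next we bound the remainder. If $\rho>0$, then (5) is solvable at all irrational $\gamma\in(0,\rho)$. It bounds the entries of $L\phi$ from above, and these entries sum to zero. So the solutions with $\max\phi=0$ are uniformly bounded. Let $\gamma\uparrow\rho$ along a sequence on which they converge. The ceiling is lower semicontinuous, so (5) is solvable at $\rho$.

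Likewise, if $\rho<1$, then (6) is solvable at $\rho$, since it bounds $L\phi$ from below and the floor is upper semicontinuous. Proposition 1 and $0\le z_i(k)\le k$ give $z_i(k)=\rho k+O(1)$.

For (11), note that $(\sigma_i)_{i\ne1}=-\tilde L\xi$, where $\xi_i=(x_i(0)-x_1(0))/\delta$. The vector $\xi$ is uniform modulo $\mathbb Z^{M-1}$, so $(\sigma_i)_{i\ne1}$ is uniform modulo $\tilde L\mathbb Z^{M-1}$. This torus is tiled by $\kappa$ unit cubes, one for each class of $(b_i)_{i\ne1}$.

Hence the class is uniform in $\mathcal K$, and the residues $U_i=b_i-\sigma_i$, $i\ne1$, are uniform and independent of it and of each other. By Proposition 2, $\mathcal S$ is a uniform spanning tree independent of the $U_i$. Finally, $\sum_i\sigma_i=0$ gives $r=\lceil U_2+\dots+U_M\rceil$, and (10) yields (11). ∎

To obtain bounds that involve only round trips, list the quotients $s/T_e$, over all links $e$ and integers $s\ge1$, with multiplicity:

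$$\theta_1\le\theta_2\le\theta_3\le\cdots.$$

**Theorem 2** (Round-trip law). *For constant lags, $\epsilon=0$ and generic limits,*

$$\frac1{T_{\max}}\le\theta_r\le\rho\le\theta_{r+g}\le\frac1{T_{\min}}.\tag{12}$$

*In particular, $\rho=\theta_r$ if the graph is a tree. Moreover, for all $i$ and $k\ge0$,*

$$x_i(k)\ge\min_v x_v(0)+\delta(\rho k-2mD-1).\tag{13}$$

*Proof.* We have $\theta_1=1/T_{\max}$ and $\theta_m\le1/T_{\min}$. By (4), $1\le r\le r+g\le m$, which gives the outer inequalities.

For irrational $\gamma\in(0,1)$, the sum $\sum_e\lfloor\gamma T_e\rfloor$ counts the quotients below $\gamma$. By (8), $R_\gamma<r$ if $\gamma<\theta_r$, and $R_\gamma\ge r$ if $\gamma>\theta_{r+g}$. The inner inequalities follow from (10).

Since $\rho>0$, we can take $\phi$ satisfying (5) at rate $\rho$, with $\max\phi=\phi_u=0$ for some vehicle $u$. Then $(L\phi)_i\le b_i+d_i-1<\sigma_i+d_i$. So $\psi=\phi+x(0)/\delta$ satisfies $(L\psi)_i<d_i$.

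If $i$ and $j$ are neighbors with $\psi_i>\psi_j$, summing this inequality over $\{v:\psi_v\ge\psi_i\}$ gives $\psi_i-\psi_j\le2m$. Hence any two entries of $\psi$ differ by at most $2mD$. By Proposition 1,

$$x_i(k)/\delta\ge\psi_i+\rho k-1\ge\psi_u-2mD+\rho k-1.$$

As $\psi_u=x_u(0)/\delta$, this proves (13). ∎

**Remark 2** (*Collapse of the group model*). Suppose that both vectors of limits are generic, with entries of modulus at most $A$. By (13), every interval $[\bar a_{min_i},\bar a_{max_i}]$ is empty once

$$k\,dt>T_{\max}\big(A/\mu+(2mD+1)\,dt\big).$$

With unit lags this time tends to $2A/\mu$ as $dt\to0$, so faster sampling does not help. If the delays are fixed in seconds, faster sampling slows the drift but does not remove it.

**Remark 3** (*The slowest link is not a bottleneck*). On a tree with $T_{\max}\le2T_{\min}$, the first $m$ quotients are the numbers $1/T_e$. So $1/\rho$ is the $r$-th longest round trip. For the random limits of Theorem 1, $r=M/2+O(\sqrt M)$ in probability. A long chain therefore drifts by one step per round trip of a link of nearly *median* rank.

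### C. Locking to the round trip

When all round trips are equal, (12) fixes the average rate. The next result fixes the eventual pattern of steps as well. Its proof uses a telescoping sum in the spirit of Goles and Olivos [14], with equality of round trips taking the place of symmetry of the lags.

**Theorem 3.** *Let $\epsilon=0$, let the limits be generic, and let the constant lags satisfy $\ell_{ij}+\ell_{ji}=T$ on every link. Then $x_i(k)=x_i(k-T)+\delta$ for all $i$ and all sufficiently large $k$.*

*Proof.* By Theorems 1 and 2, $\eta_i(k)=z_i(k)-k/T$ is bounded for $k\ge-2T$. For $k\ge1$, define the integers

$$\chi_i(k)=z_i(k)-z_i(k-T)-1=\eta_i(k)-\eta_i(k-T),$$

$$c_i(k)=b_i+d_i-1+\sum_j\big(z_j(k-\ell_{ij})-z_i(k)\big).$$

We must show that $\chi_i(k)=0$ eventually.

If $\chi_i(k)<0$, vehicle $i$ does not step at $k$, so $c_i(k)\le d_i-1$ by (3). If $\chi_i(k)>0$, it has stepped at least once. By (3), $c_i\ge0$ at its latest step, and $c_i$ cannot decrease between steps, so $c_i(k)\ge0$. Using also $\chi_i^2\ge|\chi_i|$, we obtain in all cases

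$$Q_i(k):=\frac{d_i}2\chi_i(k)^2+\chi_i(k)\Big(c_i(k)-\frac{d_i-1}2\Big)\ge\frac12|\chi_i(k)|.\tag{14}$$

For a constant $\alpha_i$, we can write

$$c_i(k)-\frac{d_i-1}2=\alpha_i+\sum_j\eta_j(k-\ell_{ij})-d_i\eta_i(k).$$

Put $P_{ij}(k)=\eta_i(k)\eta_j(k-\ell_{ij})$. Because $\ell_{ij}+\ell_{ji}=T$, we have $\eta_i(k-T)\eta_j(k-\ell_{ij})=P_{ji}(k-\ell_{ij})$. Summing over $i$ and exchanging the indices in this last term gives

$$\begin{aligned}\sum_iQ_i(k)={}&\sum_i\alpha_i\big(\eta_i(k)-\eta_i(k-T)\big)-\sum_i\frac{d_i}2\big(\eta_i(k)^2-\eta_i(k-T)^2\big)\\&+\sum_i\sum_j\big(P_{ij}(k)-P_{ij}(k-\ell_{ji})\big).\end{aligned}$$

Every term is a bounded sequence minus a shift of itself, so the partial sums over $k$ are bounded. By (14), $\sum_{k,i}|\chi_i(k)|<\infty$. Hence only finitely many of these integers are nonzero. ∎

**Remark 4** (*Synchronous and staggered clocks*). By Remark 1, unit lags give the theorem of Wang and Lannan [11], which was not used above. Staggered clocks with instantaneous messages give $T=1$: every estimate eventually moves at the full speed $\mu$.

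## IV. Consequences for resilient design

### A. Drift under communication failures

Suppose that sampling is synchronous and that neighbors know each other's initial values. At sample $k$, each message $x_j(k-1)$ is lost with probability $p\in(0,1)$, in which case the receiver uses the last value it received. Losses are independent between samples but may be correlated between links. The lags are now random and unbounded.

**Theorem 4.** *In this model, let $\epsilon=0$, let the limits be generic, and let $\Delta=\max_i d_i$. Almost surely, for every $i$,*

$$\liminf_{k\to\infty}\frac{z_i(k)}k\ge\frac1{2\lambda},\qquad\lambda=1+\frac{2\ln(2\Delta+2)}{\ln(1/p)}.$$

*Proof.* We use the path-counting method for synchronizers, cf. [15]. Let $z^0$ be the counters without losses. By Theorem 3, $z^0_i(n)=n/2+O(1)$.

Let $s_{ij}(k)$ be the first sample after $k$ at which $i$ hears from $j$, and let $s_{ii}(k)=k+1$. Define

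$$t_i(0)=0,\qquad t_i(n)=\max_{j\in\mathcal N_i\cup\{i\}}s_{ij}\big(t_j(n-1)\big).$$

We show by induction that $z_i(t_i(n))\ge z_i^0(n)$. At $k=t_i(n)$ we have $z_i(k-1)\ge z_i^0(n-1)$, and the value held from each neighbor $j$ has counter at least $z_j^0(n-1)$. If the first inequality is strict, the claim follows. Otherwise, by (3), vehicle $i$ steps at $k$ whenever its lossless copy steps at $n$.

The maps $s_{ij}$ are nondecreasing, so $t_i(n)$ is the maximum of at most $(\Delta+1)^n$ compositions of $n$ such maps. In a fixed composition, the waiting times $W$ are independent and are either geometric or equal to 1. In both cases $\mathbb E\,p^{-(W-1)/2}\le1+\sqrt p$. Markov's inequality and a union bound give

$$\Pr(t_i(n)>\lambda n)\le\big[(\Delta+1)(1+\sqrt p)\,p^{(\lambda-1)/2}\big]^n=\Big(\frac{1+\sqrt p}2\Big)^n.$$

By the Borel–Cantelli lemma, $z_i(k)\ge z_i^0(\lfloor k/\lambda\rfloor)$ for all large $k$, almost surely. ∎

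### B. Design with dead zones

A dead zone is the usual remedy for chattering. Call $x$ a *rest state* if $-(Lx)_i\le\epsilon_i$ for all $i$. If the vehicle limits form a rest state, no estimate ever moves. Some vehicle then overestimates the capability of the platoon by the spread $\max x-\min x$.

Let $\Omega$ be the largest effective resistance between two vehicles, with unit resistance on each link. For unit lags, the threshold below restates the classical fact that an infinite chip-firing game needs $m$ chips, and that $m$ can suffice [7].

**Theorem 5.** *Fix any constant lags and put $\epsilon_\Sigma=\sum_i\epsilon_i$.*

1. *The law (2) stops for every initial condition if and only if $\epsilon_\Sigma\ge m\delta$. Otherwise $\rho>0$ on a nonempty open set of initial conditions.*
2. *If $\epsilon_\Sigma\ge m\delta$, some rest state has spread at least $m\delta\Omega/2$. On a chain this is $\delta(M-1)^2/2$, and for $\epsilon_i=\delta d_i/2$ no rest state of the chain has a larger spread.*

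*Proof.* We have $r<M+\sum_i\sigma_i=M-\epsilon_\Sigma/\delta$. If $\epsilon_\Sigma\ge m\delta$, then $r\le-g$, so (8) and (10) give $\rho=0$. The counters are then bounded by Theorem 1, and the law stops.

Suppose that $\epsilon_\Sigma<m\delta$. Let $d_i^-$ count the neighbors $j<i$, so that $\sum_i d_i^-=m$. As $x(0)$ varies, $\sigma$ fills the hyperplane $\sum_i\sigma_i=-\epsilon_\Sigma/\delta$. So the inequalities $\sigma_i>-d_i^-$ all hold on a nonempty open set, where $b_i+d_i-1\ge d_i-d_i^-$.

Take $\phi_i=-i/(2M)$ and a small $\gamma>0$. Then $\lceil y_{ij}\rceil$ is $1$ for $j>i$ and $0$ for $j<i$. Hence (5) holds and $\rho\ge\gamma$. This proves the first part.

For a vehicle $u$ with unit vector $\mathbf e_u$, let $x^u$ solve $Lx^u=\epsilon_\Sigma\mathbf e_u-\epsilon$. This is a rest state. Choose $u,v$ at effective resistance $\Omega$. Since $L(x^u-x^v)=\epsilon_\Sigma(\mathbf e_u-\mathbf e_v)$,

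$$(x^u_u-x^u_v)+(x^v_v-x^v_u)=\epsilon_\Sigma\Omega.$$

One of the two states therefore has spread at least $m\delta\Omega/2$.

On the chain, $m=\Omega=M-1$. For $\epsilon_i=\delta d_i/2$, summing the rest conditions over $i\le n$ gives $x_{n+1}-x_n\le\delta(n-\tfrac12)$. These bounds add up to $\delta(M-1)^2/2$. The other direction is symmetric. ∎

### C. Drift-free design

There is an elementary alternative that leaves the update law unchanged.

**Proposition 3** (Common grid). *Let $\epsilon=0$, $x(0)\in\delta\mathbb Z^M$ and $x^*=\max x(0)$. Allow time-varying lags with $k-\ell_{ij}(k)\to\infty$. Then no estimate exceeds $x^*$, and all reach $x^*$ in finite time. If the lags are at most an integer $\bar\ell\ge1$, this takes at most $\bar\ell D\,(x^*-\min x(0))/\delta$ samples.*

*Proof.* By induction on the updates, a vehicle at $x^*$ sees no larger value and does not step, while a vehicle below $x^*$ cannot step past it.

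Suppose that all estimates are at least a grid value $s<x^*$. A vehicle at $s$ steps once all its received values are at least $s$ and one of them is larger. Starting from a vehicle at $x^*$, the property of exceeding $s$ thus advances each hop in finite time, and within $\bar\ell$ samples for bounded lags. After $D$ hops, all estimates are at least $s+\delta$. Repeat for each grid level. ∎

> **Resilient Strategy** (against drift)
>
> **Input:** the limits $a_{min_i}$, $a_{max_i}$ and a common step $\delta$.
>
> **Output:** common limits that every vehicle can meet, each less than $\delta$ from the tightest true limit.
>
> 1. Offline: form the integers $\lceil a_{min_i}/\delta\rceil$ and $\lceil-a_{max_i}/\delta\rceil$.
> 2. Online: run (2) on these integers, with unit step and no dead zone.
> 3. Online: multiply them by $\delta$ and $-\delta$, respectively, to obtain $\bar a_{min_i}$ and $\bar a_{max_i}$.

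If the estimates are allowed to jump, the protocol of [5] is another drift-free choice.

## V. Numerical examples

Both examples use exact arithmetic and can be checked by hand. They concern the implementation (2). The discretization used for the simulations in [1] is not specified there, and we make no claim about it.

### A. A chain of six vehicles

Take the braking limits of [1, Table II], a chain with unit lags, $\mu=1$ and $dt=0.1$ s. In units of $0.025$ m/s², the step is 4 and the correct group limit is $-13$. Here $b=(1,-1,0,1,-2,2)$ and $r=1$.

| $k$ | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ | $x_6$ |
|---|---|---|---|---|---|---|
| 0 | −17 | −14 | −15 | −16 | −13 | −18 |
| 1 | −13 | −14 | −15 | −12 | −13 | −14 |
| 2 | −13 | −14 | −11 | −12 | −13 | −10 |
| 3 | −13 | −10 | −11 | −12 | −9 | −10 |
| 4 | −9 | −10 | −11 | −8 | −9 | −6 |
| 5 | −9 | −10 | −7 | −8 | −5 | −6 |
| 6 | −9 | −6 | −7 | −4 | −5 | −2 |
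| 7 | −5 | −6 | −3 | −4 | −1 | −2 |

From $k=5$ on, every entry gains one step in two samples, as Theorem 3 predicts. At $1.1$ s all the estimates $\bar a_{min_i}$ are positive, so the group model forbids braking.

With the strategy of Sec. IV-C, all vehicles stop at $-0.3$ m/s² after one sample, against the true value $-0.325$ m/s². For $dt=0.005$ s the tabulated limits already lie on the grid, so round test data can hide the drift.

### B. Three vehicles with one slow link

Connect three vehicles pairwise, with lag 2 in both directions on $\{1,3\}$ and lag 1 elsewhere. By (12), $\rho\in[1/4,1/2]$ for generic limits. Formula (7) gives:

| Tree | $R_\gamma$ | Value for $1/4<\gamma<1/2$ |
|---|---|---|
| $\{1,2\},\{2,3\}$ | $2\lfloor2\gamma\rfloor+\lfloor4\gamma\rfloor-1$ | 0 |
| $\{1,2\},\{1,3\}$ | $2\lfloor2\gamma\rfloor+\lfloor4\gamma\rfloor$ | 1 |
| $\{1,3\},\{2,3\}$ | $2\lfloor4\gamma\rfloor-1$ | 1 |

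Since $\Pr(U_2+U_3\le1)=1/2$, formula (11) gives $\rho=1/4$ with probability $1/3$ and $\rho=1/2$ with probability $2/3$. Iterating (3) from $b=(1,0,0)$ and $b=(0,1,0)$ produces these two rates. Both vectors have $r=1$, so both inner bounds in (12) can be attained on one network.

## VI. Conclusions and future work

With a common step and constant integer lags, the sampled max-min consensus drifts for almost all vehicle limits. Round-trip times bound the rate, spanning trees determine it, and equal round trips lock all vehicles to one period. Random packet losses do not remove the drift. Dead zones that always remove it allow errors quadratic in the length of a chain, whereas a common grid removes it at a conservative cost of less than one step.

Two questions remain open. With different step sizes across vehicles, the integer rule (3) is lost, and we do not know whether a round-trip law survives. Under packet losses, Theorem 4 gives only a lower bound, and the exact rate remains to be found.

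## References

[1] D. Liu, S. Mair, K. Yang, S. Baldi, P. Frasca and M. Althoff, "Resilience in platoons of cooperative heterogeneous vehicles: Self-organization strategies and provably-correct design," arXiv:2305.17443, 2023.

[2] J. Cortés, "Distributed algorithms for reaching consensus on general functions," *Automatica*, vol. 44, 2008.

[3] Z. Galias and X. Yu, "Euler's discretization of single input sliding-mode control systems," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[4] C. De Persis and P. Frasca, "Robust self-triggered coordination with ternary controllers," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[5] B. M. Nejad, S. A. Attia and J. Raisch, "Max-consensus in a max-plus algebraic setting: The case of fixed communication topologies," *Proc. Int. Symp. Information, Communication and Automation Technologies*, 2009.

[6] G. Muniraju, C. Tepedelenlioglu and A. Spanias, "Analysis and design of robust max consensus for wireless sensor networks," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 5, 2019.

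[7] A. Björner, L. Lovász and P. W. Shor, "Chip-firing games on graphs," *European J. Combin.*, vol. 12, 1991.

[8] J. Bitar and E. Goles, "Parallel chip firing games on graphs," *Theoret. Comput. Sci.*, vol. 92, 1992.

[9] L. Levine, "Parallel chip-firing on the complete graph: Devil's staircase and Poincaré rotation number," *Ergodic Theory Dynam. Systems*, vol. 31, 2011.

[10] D. Ji, M. Li and D. Wang, "Non-stabilizing parallel chip-firing games," arXiv:2408.10508, 2024.

[11] D. Wang and N. Lannan, "All parallel chip-firing games with $2|E|-|V|<|\sigma|<2|E|$ have period 2," arXiv:2608.04153, 2026.

[12] A. A. Middleton, "Asymptotic uniqueness of the sliding state for charge-density waves," *Phys. Rev. Lett.*, vol. 68, 1992.

[13] S. N. Majumdar and D. Dhar, "Equivalence between the Abelian sandpile model and the $q\to0$ limit of the Potts model," *Physica A*, vol. 185, 1992.

[14] E. Goles and J. Olivos, "Periodic behaviour of generalized threshold functions," *Discrete Math.*, vol. 30, 1980.

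[15] S. Rajsbaum and M. Sidi, "On the performance of synchronized programs in distributed networks with random processing times and transmission delays," *IEEE Trans. Parallel Distrib. Syst.*, vol. 5, 1994.
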